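# Limit theorems for empirical processes with data-driven perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical measure of an absolutely continuous law $P$ on $\mathbb R^k$ is convolved with a measure of shrinking support, which may be selected from the sample by any rule. We ask when the centred empirical process is asymptotically unaffected, over every class that is Donsker for a law dominating the small translates of $P$. No translation invariance or entropy condition is imposed. Take a compactly supported Lipschitz probability kernel, positive at the origin, and bandwidth matrices of eccentricity at most $N_n$. For classes with an $L^p$ envelope, $2\le p<\infty$, the necessary and sufficient condition in every dimension is that the Nikodym maximal operator of eccentricity $N_n$ have weak $(p,p)$ norm $O(n^{1/2-1/p})$. For a general countable family of perturbations and $p=2$, the condition is a weak $(2,2)$ maximal inequality. For uniformly bounded classes and bandwidth matrices in the plane it is $\log^*N_n=o(n^{1/2})$, and the corresponding condition for the strong law is $\log^*N_n=o(n)$.

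*AMS Subject Classifications:* Primary 60F17; Secondary 60F15, 42B25, 62G07.

*invariance principles * perturbed empirical measures * bandwidth selection * metric entropy * Nikodym maximal function*

## 1. Introduction

Observations $X_1,X_2,\dots$ are drawn independently from an absolutely continuous law $P$ on $\mathbb R^k$, and $P_n$ is the empirical measure of the first $n$. For a probability measure $\mu$ put $\mu f(x):=\int f(x+t)\,d\mu(t)$. The perturbed empirical measure $\tilde P_n:=P_n*\mu_n$ satisfies

$$(\tilde P_n-P)(f)=(P_n-P)(f)+(P_n-P)(\mu_nf-f)+B_n(f),\tag{1.1}$$

where $B_n(f):=P(\mu_nf-f)$ is the bias. This paper concerns the middle term, uniformly over a class $\mathscr F$. We write $|\cdot|_{\mathscr F}$ for the supremum norm.

Yukich (1989) obtained strong laws and weak invariance principles for (1.1) with $\mu_n$ independent of the sample. His invariance principle requires the translates of the members of $\mathscr F$ to form a Donsker class. Translation invariance is also used by Yukich (1992) and van der Vaart (1994), while Rost (2000) replaces it by a uniform entropy condition. Further results for kernel estimators are due to Giné and Nickl (2008), Radulović and Wegkamp (2009), and Beutner and Zähle (2023).

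In density estimation, however, $\mu_n$ is normally computed from the data. Results which are uniform in the bandwidth, such as those of Einmahl and Mason (2005), allow for this by assuming an entropy bound for the smoothed functions. We determine how much freedom a selection rule may have when only the Donsker property of $\mathscr F$ is known. Since smoothing looks at $f$ near the observations, that property is required under a slightly enlarged law.

**Definition 1.1.** An absolutely continuous law $Q$ *dominates* $P$ if there are $L,t_0>0$ such that $P*\delta_t\le LQ$ for all $|t|\le t_0$. Given families $\mathscr M_n$ of probability measures, $\mathscr F$ is *stable under* $(\mathscr M_n)$ if

$$D_n:=n^{-1/2}\max_{m\le n}\ \sup_{\mu\in\mathscr M_n}\big|m(P_m-P)(\mu f-f)\big|_{\mathscr F}\to0\quad\text{in probability.}$$

The Laplace, logistic and Cauchy laws dominate themselves. A Laplace law dominates every Gaussian density and every bounded density of compact support.

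Suppose that $\mathscr F$ is stable and $P$-Donsker, and let $Z_j$ be the independent Gaussian processes in the invariance principle of Dudley and Philipp (1983). By the decomposition (1.1), for *every* data-driven choice $\mu_n\in\mathscr M_n$ the weak invariance principle

$$n^{-1/2}\max_{m\le n}\Big|m(P_m*\mu_n-P)(f)-\sum_{j\le m}Z_j(f)\Big|_{\mathscr F}\to0\quad\text{in probability}$$

holds if and only if $n^{1/2}|B_n|_{\mathscr F}\to0$ in probability.

Throughout, $K$ is a Lipschitz probability density supported in the unit ball $\mathbb B$, with $K(0)>0$. For an invertible matrix $H$, let $K_H$ be the image of $K(z)\,dz$ under $H$, and let $e(H):=\|H\|\,\|H^{-1}\|$ be the eccentricity. Put

$$\mathscr K(h,N):=\{K_H:\ \|H\|\le h,\ e(H)\le N\},\qquad M_Nf(x):=\sup_{e(H)\le N}\frac1{|H\mathbb B|}\int_{H\mathbb B}|f(x+t)|\,dt.$$

Thus $M_N$ is the Nikodym maximal operator, taken over ellipsoids of all sizes. Let $\Lambda_p(N)$ be the least constant such that

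$$t\,|\{M_Nf>t\}|^{1/p}\le\Lambda_p(N)\|f\|_p\quad\text{for all }f\text{ and }t>0.$$

By the Hardy–Littlewood theorem, $1\le\Lambda_p(N)\le CN^k$.

The main result is Theorem 4.1. Let $2\le p<\infty$ and $h_n\to0$. All $Q$-Donsker classes with envelope in $L^p(Q)$ are stable under $\mathscr K(h_n,N_n)$, whenever $Q$ dominates $P$, if and only if

$$\Lambda_p(N_n)=O(n^{1/2-1/p}).$$

In every dimension, then, the question for full bandwidth matrices is equivalent to the Nikodym maximal problem. Section 2 gives the criterion for general perturbations when $p=2$. Section 3 contains the finite-sample inequality behind the main result. Section 5 treats the endpoint $p=\infty$ in the plane, through a maximal inequality for arbitrary functions with bounded differences. For bounded classes in dimension $k\ge3$ we obtain only a sufficient condition.

Classes are countable and consist of Borel functions. Suprema over $H$ are measurable because $K_Hf(x)$ is continuous in $H$. Unless stated otherwise, $C$ and $c$ depend only on $k$, $p$ and $K$. Standard facts on Donsker classes and Gaussian processes are used as in Ledoux and Talagrand (1991) and van der Vaart and Wellner (1996).

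## 2. Preliminary results

Let $Y_i$ be independent with law $\nu$, and let $\epsilon_i$ be independent random signs. Put

$$\Phi_{\mathscr G}:=n^{-1/2}\Big|\sum_{i\le n}\epsilon_ig(Y_i)\Big|_{\mathscr G},\qquad R_n(\mathscr G,\nu):=\mathbb E\Phi_{\mathscr G},\qquad \mathscr M\mathscr G:=\{\mu g:\mu\in\mathscr M,\ g\in\mathscr G\}.$$

**Lemma 2.1.** *If $\nu_1\le L\nu_2$, then $R_n(\mathscr G,\nu_1)\le2LR_n(\mathscr G,\nu_2)$.*

**Proof.** The sequence $a_j:=j^{1/2}R_j(\mathscr G,\nu_1)$ is nondecreasing and subadditive, so $a_j\ge ja_n/(2n)$ for $j\le n$. Rejection sampling extracts from $n$ observations of $\nu_2$ a sample of $\nu_1$ whose size is binomial with mean $n/L$. Deleting terms does not increase a Rademacher average. Hence $n^{1/2}R_n(\mathscr G,\nu_2)\ge a_n/(2L)$. □

In particular, if $Q$ dominates $P$, a $Q$-Donsker class with envelope in $L^2(Q)$ is $P$-Donsker.

We now pass to a model in which translations preserve the measure. Let $Q$ dominate $P$. Tile $\mathbb R^k$ by cubes $I$ of side $\tau:=t_0/(3\sqrt k)$, and let $a_I$ be the essential supremum of $dP/dx$ on $I$. Then $a_I\le L\,dQ/dx$ a.e. on the concentric cube $3I$, and so $\sum a_I<\infty$.

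Let $S$ be the disjoint union of the cubes $3I$ with $a_I>0$, each regarded as a torus. Let $\nu$ be the law on $S$ with density proportional to $a_I$ on $3I$. The group $\mathbb R^k$ acts on $S$ by translation and preserves $\nu$. Functions in $L^p(Q)$ lift to $L^p(\nu)$.

Write $R_n(\mathscr G):=R_n(\mathscr G,\nu)$. On the central cubes, translation by $|t|\le\tau$ agrees with ordinary translation. If the members of $\mathscr M$ are supported in $\tau\mathbb B$, Lemma 2.1 therefore gives

$$R_n(\mathscr M\mathscr G,P)\le C'R_n(\mathscr M\mathscr G),\qquad R_n(\mathscr G)\le C'R_n(\mathscr G,Q),\tag{2.1}$$

with $C'$ depending on $P$ and $Q$.

Regard $\Phi_{\mathscr G}$ as a function on $\Sigma_n:=(S\times\{\pm1\})^n$, on which $\mathbb R^k$ acts by translating all the $Y_i$ together. The triangle inequality gives

$$\Phi_{\mathscr M\mathscr G}\le\sup_{\mu\in\mathscr M}\mu\Phi_{\mathscr G}.\tag{2.2}$$

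Suppose that $f\mapsto\sup_{\mathscr M}\mu|f|$ has weak $(p,p)$ norm at most $\Lambda$ on $\mathbb R^k$. By the transference principle of Calderón (1968), the same bound holds on $S$ and on $\Sigma_n$. Applying it to $\Phi^{q/p}$ and using Jensen's inequality, we obtain for $\Phi\ge0$

$$\mathbb E\sup_{\mu\in\mathscr M}\mu\Phi\le(2\Lambda)^{p/q}\|\Phi\|_q,\qquad q\ge p\ge2.\tag{2.3}$$

If $\mathscr G$ has an envelope in $L^2(\nu)$, the Hoffmann-Jørgensen inequality gives

$$\|\Phi_{\mathscr G}\|_2\le CR_n(\mathscr G)+o(1).\tag{2.4}$$

**Lemma 2.2.** *Let $Q$ dominate $P$, let $2\le p<\infty$, and let the members of $\mathscr M_n$ be supported in $h_n\mathbb B$, where $h_n\to0$. Suppose that, for some nondecreasing $\omega$ with $\omega(0+)=0$,*

$$\limsup R_n(\mathscr M_n\mathscr G)\le\omega\big(\limsup R_n(\mathscr G)\big)\tag{2.5}$$

*for all classes $\mathscr G$ on $S$ with envelope in $L^p(\nu)$. Then every $Q$-Donsker class with envelope in $L^p(Q)$ is stable. If (2.5) holds for all classes bounded by $2$, then every uniformly bounded $Q$-Donsker class is stable.*

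**Proof.** Let $\varepsilon>0$. Take a fine finite net of $\mathscr F$ in $L^2(Q)$ and approximate its elements by functions in $C_c^\infty$. By asymptotic equicontinuity this gives decompositions $f=\varphi_f+g_f$, where $\varphi_f$ ranges over a finite subset of $C_c^\infty$ and $\mathscr G:=\{g_f\}$ satisfies $\limsup R_n(\mathscr G,Q)\le\varepsilon$. If $\mathscr F$ is bounded by $1$, we may take $\mathscr G$ bounded by $2$.

Symmetrization and Lévy's inequality give

$$\mathbb ED_n\le4R_n(\mathscr M_n\mathscr G,P)+4R_n(\mathscr G,P)+4R_n(\{\mu\varphi_f-\varphi_f\},P).$$

By Fourier inversion, each of the finitely many $\varphi$ contributes at most $Ch_n\int|\xi||\hat\varphi(\xi)|\,d\xi$ to the last term. For the other two terms use (2.1), (2.5) and Lemma 2.1, and let $\varepsilon\to0$. □

**Theorem 2.3.** *Let $\mathscr M$ be a countable family of probability measures, let $\mathscr M(h)$ consist of those supported in $h\mathbb B$, and put $T_hf:=\sup_{\mu\in\mathscr M(h)}\mu|f|$. Let $0<h_n\to0$.*

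*(a) Suppose that $T_h$ is of weak type $(2,2)$ for some $h>0$. Whenever $Q$ dominates $P$, every $Q$-Donsker class with envelope in $L^2(Q)$ is stable under $(\mathscr M(h_n))$.*

*(b) Otherwise, for $P$ uniform on $[0,1]^k$, there are $f\in L^2(\mathbb R^k)$ and data-driven $\mu_n\in\mathscr M(h_n)$ such that $\tilde P_n(f)\to\infty$ a.s., while $B_n(f)$ stays bounded.*

By the strong maximal theorem, (a) covers every rule for selecting a scalar or diagonal bandwidth of size at most $h_n$. For a single function, (a) is related to the theorem of Bourgain (1988) that a maximal inequality makes the orbit a Gaussian bounded set.

**Proof.** Part (a) follows from (2.2)–(2.4), with $p=q=2$, and Lemma 2.2.

For (b) we use the random translates of Stein (1961) and S. Sawyer (1966). Suppose that $g\ge0$ and $\sup_\mu\mu g>1$ on a set $U\subset[0,1]^k$. Average over $m$ independent translations, uniform in $[-1,1]^k$. This shows that some maximum $g'$ of $m$ translates of $g$ satisfies

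$$|\{x\in[0,1]^k:\sup_\mu\mu g'(x)\le1\}|\le\exp(-2^{-k}m|U|),\qquad\|g'\|_r^r\le m\|g\|_r^r\quad(r\ge1).\tag{2.6}$$

Since $T_{1/l}$ is not of weak type, we can make $|U|/\|g\|_2^2$ arbitrarily large for this operator. The restriction to a unit cube is possible because the supports lie in $\mathbb B$. With $m=\lceil l/|U|\rceil$ we obtain $g_l\ge0$ such that $\|g_l\|_2\le4^{-l}$ and $T_{1/l}g_l>1$ on the cube, outside a set of measure at most $\exp(-2^{-k}l)$.

For $f:=\sum2^lg_l$ it follows that a.s. $T_hf(X_1)=\infty$ for all $h$. Choose $\mu_n$ with $\mu_nf(X_1)\ge n^2$. Then $\tilde P_n(f)\ge n$, whereas $|B_n(f)|\le2\|f\|_2$. □

## 3. Metric entropy and an inequality for smoothed classes

In this section $2<p<\infty$ and all functions are defined on $S$. We first show that the smoothings of an arbitrary function have polynomial bracketing numbers, with the eccentricity entering only through $\Lambda_p(N)$.

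**Theorem 3.1.** *Let $0<\varepsilon\le1/2$.*

*(a) If $f\in L^2(\nu)$, then $\{K_Hf:\|H\|\le1\}$ is covered by $\varepsilon^{-C}$ balls of radius $C\varepsilon\|f\|_2$ in $L^2(\nu)$.*

*(b) If $f\in L^p(\nu)$, the matrices with $\|H\|\le1$ and $e(H)\le N$ can be divided into at most $\varepsilon^{-C}$ cells $\mathscr H_l$, with representatives $H_l\in\mathscr H_l$, so that*

$$d_l:=\sup_{H\in\mathscr H_l}|K_Hf-K_{H_l}f|\quad\text{satisfies}\quad\|d_l\|_2\le C\varepsilon\Lambda_p(N)\|f\|_p.$$

Bounds like (a) for one-parameter ergodic averages are due to Talagrand (1996b). Our cells come from the sampling method of Clarkson (1987) and Haussler and Welzl (1987), applied to frequencies.

**Proof.** The tori in $S$ have a common dual lattice. Let $f_\Gamma$ be the part of $f$ with frequencies in $\Gamma$. Call $\Gamma$ *simple* if it is a Boolean combination of at most $C$ half-spaces. For simple $\Gamma$ and $1<r<\infty$ we have $\|f_\Gamma\|_r\le C_r\|f\|_r$, by M. Riesz's theorem and transference (de Leeuw, 1965). We may assume that $1/\varepsilon$ is an integer.

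*Step 1: a measure on the frequencies.* For (a), put $\sigma(\Gamma):=\|f_\Gamma\|_2^2/\|f\|_2^2$. For (b), we construct a probability measure $\sigma$ such that

$$\|f_\Gamma\|_p^p\le C\sigma(\Gamma)^{1/4}\|f\|_p^p\quad\text{for all simple }\Gamma.\tag{3.1}$$

Using the decreasing rearrangement, write $f=\sum_{j\ge1}f^j$, where $f^j$ is supported in a set of measure $2^{-j}$, $|f^j|\le a_j2^{j/p}$ and $\sum a_j^p\le2\|f\|_p^p$. Omit the vanishing terms, and put

$$\sigma_j(\Gamma):=\|f^j_\Gamma\|_2^2/\|f^j\|_2^2,\qquad\sigma:=\sum a_j^p\sigma_j\Big/\sum a_j^p.$$

Hölder's inequality between $L^2$ and $L^{4p}$ gives

$$\|f^j_\Gamma\|_r\le c_j2^{j/p-j/r}\quad\text{for }r=2\text{ and }r=2p,\qquad c_j:=Ca_j\sigma_j(\Gamma)^{1/(4p)}.$$

Functions satisfying these two bounds have a sum of $L^p$ norm at most $C(\sum c_j^p)^{1/p}$. This is the $J$-method description of $L^p$ as a real interpolation space between $L^2$ and $L^{2p}$ (Bergh and Löfström, 1976, Chapters 3 and 5). Jensen's inequality now yields (3.1).

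*Step 2: the cells.* Let $\mathbf v=(v_0,\dots,v_k)$ be a tuple of points of $\mathbb R^k$. Call a frequency $\xi$

- *high* for $\mathbf v$ if the numbers $\xi\cdot v_i$ are all at least $1/\varepsilon$, or all at most $-1/\varepsilon$;
- *flat* for $\mathbf v$ if $|\xi\cdot(v_i-v_0)|\le\varepsilon$ for all $i$.

Let $\Gamma(\mathbf v)$ be the set of frequencies which are neither. These sets form a class of VC dimension at most $C$. Put $\alpha:=\varepsilon^{4p}$. By the Vapnik–Chervonenkis theorem, some set $\Xi$ of at most $C\alpha^{-2}$ frequencies meets every $\Gamma(\mathbf v)$ with $\sigma(\Gamma(\mathbf v))>\alpha$.

Cut $[-1,1]^k$ into closed polytopes by the hyperplanes

$$\{w:\xi\cdot w=t\},\qquad\xi\in\Xi\setminus\{0\},\quad t\in\varepsilon\mathbb Z,\quad|t|\le1/\varepsilon.$$

There are at most $\varepsilon^{-C}$ vertices in all. By Carathéodory's theorem, each $w\in[-1,1]^k$ lies in the convex hull of a tuple $\mathbf v(w)$ of $k+1$ vertices of one polytope. Every $\xi\in\Xi$ is high or flat for this tuple. Hence $\sigma(\Gamma(\mathbf v(w)))\le\alpha$.

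Put two matrices in the same cell if their corresponding columns have the same tuples. There are at most $\varepsilon^{-C}$ cells.

*Step 3: oscillation on a cell.* Fix a cell and a representative $H_l$. Split $f=f_0+f_1+f_2$ by frequency. Here $f_2$ contains the frequencies which are flat for all $k$ tuples, $f_1$ contains the remaining ones which are high for some tuple, and $f_0$ contains the rest. All three frequency sets are simple, and that of $f_0$ has $\sigma$-measure at most $k\alpha$. Thus $\|f_0\|_2\le C\varepsilon\|f\|_2$ in case (a), and $\|f_0\|_p\le C\varepsilon\|f\|_p$ in case (b).

For $H$ in the cell, the frequencies of $f_1$ satisfy $|H^{\mathsf T}\xi|\ge1/\varepsilon$. Let $\phi$ be a Schwartz function of integral one with $\hat\phi$ supported in $\mathbb B$, and put $\phi_\varepsilon:=\varepsilon^{-k}\phi(\cdot/\varepsilon)$. Replacing $K$ by $K-K*\phi_\varepsilon$ does not change $K_Hf_1$. Since $K$ is Lipschitz and compactly supported,

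$$|K-K*\phi_\varepsilon|(z)\le C\varepsilon(1+|z|)^{-k-1}.$$

Consequently $\|K_Hf_1\|_2\le C\varepsilon\|f\|_2$, and $|K_Hf_1|\le C\varepsilon M_Nf_1$ if $e(H)\le N$.

Let $u_1,\dots,u_{k^2}$ be the vectors $v_i-v_0$ of the $k$ tuples. For $z\in\mathbb B$, the vector $(H-H_l)z$ is a combination of these with coefficients in $[-1,1]$. The derivatives of $f_2$ along these vectors satisfy $\|\partial_u^\beta f_2\|_2\le\varepsilon^{|\beta|}\|f\|_2$. Taylor's series, which converges in $L^2$, gives

$$|K_Hf_2-K_{H_l}f_2|\le K_{H_l}g,\qquad g:=\sum_{\beta\ne0}\frac{|\partial_u^\beta f_2|}{\beta!},\qquad\|g\|_2\le C\varepsilon\|f\|_2.$$

The first inequality holds everywhere, by continuity.

The three $L^2$ estimates prove (a). In case (b) we have

$$d_l\le CM_Nf_0+C\varepsilon M_Nf_1+K_{H_l}g.$$

Since $p>2$, the transferred weak type bound implies that $M_N$ maps $L^p(\nu)$ into $L^2(\nu)$ with norm at most $C\Lambda_p(N)$. This proves (b). □

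Let $W$ be the isonormal Gaussian process on $L^2(\nu)$, and put $\gamma(\mathscr G):=\mathbb E|W|_{\mathscr G}$.

**Theorem 3.2.** *If $\mathscr G$ is bounded by $b$, then*

$$R_n(\mathscr K(1,N)\mathscr G)\le C\Big(R_n(\mathscr G)+\gamma(\mathscr G)+\frac{b\log(2n\Lambda_p(N))}{\sqrt n}\Big).$$

**Proof.** We use three known bounds for a class $\mathscr A$ bounded by $b$, with $q\ge1$. If $\|g\|_2\le\rho$ on $\mathscr A$, the inequality of Talagrand (1996a) gives

$$\|\Phi_{\mathscr A}\|_q\le C\big(R_n(\mathscr A)+\rho\sqrt q+bq/\sqrt n\big).\tag{3.2}$$

If $\log|\mathscr A|\le q$, Bernstein's inequality, generic chaining and the majorizing measure theorem (Talagrand, 2005) give

$$R_n(\mathscr A)\le C\big(\gamma(\mathscr A)+bq/\sqrt n\big).\tag{3.3}$$

If in addition the functions are nonnegative, the bound $\nu(e^{g/b})\le\exp(2\|g\|_1/b)$ gives

$$\mathbb E\max_{g\in\mathscr A}\sum_{i\le n}g(Y_i)\le2n\max_{g\in\mathscr A}\|g\|_1+bq.\tag{3.4}$$

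Assume that $0<\gamma(\mathscr G)<\infty$, the other cases being trivial. Put $q:=p+\log(n\Lambda_p(N))$ and $\rho:=\gamma(\mathscr G)/\sqrt q$. By Sudakov's minoration, $\mathscr G$ contains a $\rho$-net $\mathscr G_0$ with $\log|\mathscr G_0|\le Cq$.

Let $\mathscr D$ consist of the differences between the elements of $\mathscr G$ and their nearest points in $\mathscr G_0$. Since $K_H|f|\le CM_Nf$, the bounds (2.2), (2.3) and (3.2) give

$$R_n(\mathscr K(1,N)\mathscr D)\le C\|\Phi_{\mathscr D}\|_q\le C\big(R_n(\mathscr G)+\gamma(\mathscr G)+bq/\sqrt n\big).$$

Apply Theorem 3.1(b) to each $g\in\mathscr G_0$, with $\varepsilon=1/(2n\Lambda_p(N))$. There are at most $e^{Cq}$ cells in all, and their oscillations satisfy $d_l\le2b$ and $\|d_l\|_1\le Cb/n$. Let $\mathscr G_1$ be the class of all representatives $K_{H_l}g$. By (3.3) and (3.4),

$$R_n(\mathscr K(1,N)\mathscr G_0)\le C\big(\gamma(\mathscr G_1)+bq/\sqrt n\big).$$

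Finally put $\zeta(g):=\max_H|W(K_Hg)|$, the maximum being over all the representative matrices. Theorem 3.1(a) and Dudley's bound show that $\zeta(g)$ has subgaussian norm at most $C\|g\|_2$, for every $g\in L^2(\nu)$. Since $|\zeta(g)-\zeta(g')|\le\zeta(g-g')$, the process $\zeta$ has subgaussian increments. The majorizing measure theorem yields

$$\gamma(\mathscr G_1)\le\mathbb E\max_{g\in\mathscr G_0}\zeta(g)\le C\gamma(\mathscr G).\qquad\square$$

## 4. Weak invariance principles for data-driven bandwidth matrices

**Theorem 4.1.** *Let $2\le p<\infty$, $N_n\ge1$ and $0<h_n\to0$. With stability understood under $(\mathscr K(h_n,N_n))$, the following are equivalent.*

*(i) $\Lambda_p(N_n)=O(n^{1/2-1/p})$.*

*(ii) Whenever $Q$ dominates $P$, every $Q$-Donsker class with envelope in $L^p(Q)$ is stable.*

*(iii) For $P$ uniform on $[0,1]^k$, every singleton $\{f\}$ with $f\in L^p(\mathbb R^k)$ is stable.*

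*If (i) fails, then for the law in (iii) there are $f\in L^p(\mathbb R^k)$ and data-driven $\mu_n\in\mathscr K(h_n,N_n)$ such that, along a subsequence, $n^{1/2}B_n(f)\to0$ and $n^{1/2}(\tilde P_n-P)(f)\to\infty$ in probability.*

Before the proof we record a result for bounded classes and make condition (i) explicit.

**Proposition 4.2.** *Let $Q$ dominate $P$ and let $h_n\to0$. Suppose that $\log\Lambda_p(N_n)=o(n^{1/2})$ for some $2<p<\infty$, as is the case if $\log N_n=o(n^{1/2})$. Then every uniformly bounded $Q$-Donsker class is stable under $(\mathscr K(h_n,N_n))$.*

**Proof.** The finite-dimensional central limit theorem gives

$$\gamma(\mathscr G)\le\limsup R_n(\mathscr G).\tag{4.1}$$

Now apply Theorem 3.2 and Lemma 2.2. □

Let $\mathcal N_\delta f(x)$ be the supremum of the averages of $|f|$ over the $\delta$-neighbourhoods of unit segments containing $x$. The Nikodym estimate at an exponent $p\le k$ states that, for every $\eta>0$,

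$$\|\mathcal N_\delta\|_{L^p\to L^p}\le C_\eta\delta^{1-k/p-\eta},\qquad0<\delta\le1.\tag{4.2}$$

Wolff (1995) proved it for $p\le(k+2)/2$.

**Corollary 4.3.** *Let $2<p<k$ and $N_n=n^a$, and put*

$$a_*:=\frac{p-2}{2(k-p)}.$$

*The conditions of Theorem 4.1 fail if $a>a_*$. They hold if $0\le a<a_*$, provided that (4.2) holds at $p$.*

**Proof.** Testing on $1_{\mathbb B}$ gives $\Lambda_p(N)\ge cN^{k/p-1}$. It remains to check the standard comparison

$$\Lambda_p(N)\le C(\log2N)^2\sup_{1/(4N)\le\delta\le1}\|\mathcal N_\delta\|_{L^p\to L^p},\qquad p\ge2.\tag{4.3}$$

Let $M^j$ be the part of $M_N$ with major semi-axis in $(2^{j-1},2^j]$. An ellipsoid $E$ occurring in $M^0$ contains $(2N)^{-1}\mathbb B$. Its uniform law is therefore at most $2^k$ times the convolution of the uniform laws on $2E$ and on that ball. In polar coordinates, this convolution is at most $C$ times a mixture of uniform laws on tubes around segments issuing from the origin. Only $O(\log2N)$ dyadic lengths occur. So the norm of $M^0$, and by scaling that of each $M^j$, obeys (4.3) with one logarithm.

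Let $E_j$ average over dyadic cubes of side $2^j$, and take $i=\lceil\log_2(2N\sqrt k)\rceil$. For $f\ge0$,

$$M^jf\le2^kM^{j+1}E_{j-i}f\le CM_1f+CM^{j+1}(E_{j-i}f-E_jf).$$

Interpolation between $L^2$ and $L^\infty$ gives $\sum_j\|E_{j-i}f-E_jf\|_p^p\le(2i)^p\|f\|_p^p$. Bounding the supremum over $j$ by the $\ell^p$ sum proves (4.3). □

The recent preprint arXiv:2612.46930 states the critical bound $\|\mathcal N_\delta\|_{L^k\to L^k}\le C(\log(2/\delta))^C$. Granting it, (4.2) holds for all $p\le k$ by interpolation, and by (4.3) Proposition 4.2 applies whenever $\log\log(3N_n)=o(n^{1/2})$. None of our proofs uses that preprint.

### Proof of Theorem 4.1

**(i) implies (ii).** For $p=2$ this follows from (2.2)–(2.4) and Lemma 2.2. Let $p>2$, and let $\mathscr G$ be a class on $S$ with envelope $F\in L^p(\nu)$. We verify (2.5).

Fix $a\in(1/p,1/2)$ and put $b:=n^a$. By Jensen's inequality, replacing $\mathscr G$ by $\mathscr G':=\{g1_{F\le b}\}$ increases neither $R_n$ nor $\gamma$. By (i), Theorem 3.2 and (4.1),

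$$\limsup R_n(\mathscr K(1,N_n)\mathscr G')\le C\limsup R_n(\mathscr G).$$

With $F':=F1_{F>b}$, it remains to prove that

$$\mathbb E\sup_{\mu\in\mathscr K(1,N_n)}\sum_{i\le n}\mu F'(Y_i)=o(n^{1/2}).\tag{4.4}$$

In proving (4.4), constants may depend on $F$ and on the bound in (i).

Apply Theorem 3.1(b) to $F'$ with $\varepsilon=n^{-p-1}$. There are at most $n^C$ cells. The functions $u_l:=\sup_{H\in\mathscr H_l}K_HF'$ satisfy $u_l\le K_{H_l}F'+d_l$, where $\|d_l\|_2\le Cn^{-p}$. Hence

$$\|u_l\|_1\le Cb^{1-p},\qquad\nu(u_l>b)\le Cb^{-p},\qquad u_l\le CM_{N_n}F'.$$

By (3.4),

$$\mathbb E\max_l\sum_{i\le n}\min(u_l(Y_i),b)\le Cnb^{1-p}+Cb\log n=o(n^{1/2}).$$

Let $J:=\max_l\#\{i\le n:u_l(Y_i)>b\}$. Then $\Pr(J\ge j)\le n^C(Cn^{1-ap})^j$. Since $ap>1$, it follows that $\mathbb EJ^2=O(1)$. In other words, one matrix can produce large values at only boundedly many observations.

The weak type inequality on $S$ and a union bound give

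$$\Big\|\max_{i\le n}M_{N_n}F'(Y_i)\Big\|_2\le Cn^{1/p}\Lambda_p(N_n)\|F'\|_p=o(n^{1/2}),$$

by (i) and because $\|F'\|_p\to0$. The values exceeding $b$ contribute at most $CJ\max_iM_{N_n}F'(Y_i)$. The Cauchy–Schwarz inequality completes the proof of (4.4).

**(ii) implies (iii).** Take $Q$ uniform on $[-1,2]^k$.

**The counterexample.** Suppose that $\lambda_n:=n^{1/p-1/2}\Lambda_p(N_n)$ is unbounded.

Fix $n$. Since $K(0)>0$, the operator $M_N$ is at most $C$ times the maximal operator of the kernels $K_H$ with $e(H)\le N$. By approximation, there are a nonzero continuous $g_0\ge0$ of compact support and finitely many matrices with $e(H)\le N_n$ such that

$$U:=\{\max_HK_Hg_0>2\}\quad\text{satisfies}\quad|U|\ge c\Lambda_p(N_n)^p\|g_0\|_p^p.$$

Put $g:=(g_0-1)_+$. Then $\max_HK_Hg>1$ on $U$, and

$$\|g\|_1+\|g\|_p^p\le C\Lambda_p(N_n)^{-p}|U|.$$

These relations survive dilation and translation. We may therefore assume that $U\subset[0,1]^k$, that $|U|\le1/n$, and that the matrices are as small as we please.

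Given an integer $l\ge1$, apply (2.6) with $m=\lceil l/(n|U|)\rceil$, and put $f_l:=l\sqrt n\,g'$. Then

$$\|f_l\|_p^p\le Cl^{p+1}\lambda_n^{-p},\qquad\sqrt n\,\|f_l\|_1\le Cl^2\lambda_n^{-p}.$$

With probability at least $1-\exp(-2^{-k}l)$, one of the matrices satisfies $K_Hf_l(X_i)>l\sqrt n$ for some $i\le n$.

Choose $n=n_l$ increasing, so that $\|f_l\|_p\le2^{-l}$ and $\sqrt{n_l}\,\|f_l\|_1\le2^{-l}$. The function $f_{<l}:=\sum_{j<l}f_j$ is uniformly continuous. At stage $l$ we take the matrices so small that $\|H\|\le h_{n_l}$ and $|K_Hf_{<l}-f_{<l}|\le1/n_l$.

Let $f:=\sum f_l$, and at sample size $n=n_l$ select the matrix maximizing $P_n(K_Hf_l)$. Then $\sqrt n\,|B_n(f)|\le n^{-1/2}+2^{2-l}$. With probability tending to one,

$$\sqrt n\,(\tilde P_n-P_n)(f)\ge l-n^{-1/2}-\sqrt n\,P_n\Big(\sum_{j\ge l}f_j\Big).$$

The last term has mean at most $2^{1-l}$, and $\sqrt n(P_n-P)(f)$ is bounded in probability. This proves the final assertion and shows that (iii) fails. □

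## 5. Bounded classes in the plane and the strong law

In the last construction one observation sufficed to destroy the limit. A bounded class can be disturbed only if the same matrix acts badly at many observations, and this is much harder to arrange. Let $\log^*x$ be the number of times $\log_2$ must be applied to $x$ to reach a value at most $1$.

**Theorem 5.1.** *Let $P$ be absolutely continuous on $\mathbb R^2$, let $0<h_n\to0$, and put $\mathscr M_n:=\mathscr K(h_n,N_n)$.*

*(a) Let $Q$ dominate $P$. Every uniformly bounded $Q$-Donsker class is stable under $(\mathscr M_n)$ if and only if $\log^*N_n=o(n^{1/2})$.*

*(b) The strong law*

$$\sup_{\mu\in\mathscr M_n}|P_n*\mu-P|_{\mathscr F}\to0\quad\text{a.s.}\tag{5.1}$$

*holds for every uniformly bounded $P$-Glivenko–Cantelli class if and only if $\log^*N_n=o(n)$.*

Sufficiency rests on the next inequality. Say that a function on $\Sigma_n$ has *bounded differences* if changing one coordinate changes its value by at most $n^{-1/2}$.

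**Theorem 5.2.** *Let $k=2$ and $n\ge2$. If $\Phi\ge0$ is measurable and has bounded differences, then*

$$\mathbb EM_N\Phi\le C\Big(\|\Phi\|_2+\|\Phi\|_2^{1/4}+\frac{\log n+\log^*N}{\sqrt n}\Big).$$

We first show that the tail of such a function, once small, decreases rapidly.

**Lemma 5.3.** *Let $G$ have bounded differences and put $\beta(t):=\Pr(G>t)$. If $0<\beta(t)<1$ and $s>0$, then*

$$\beta(t+n^{-1/2})\le\beta(t)^{1+1/n},\qquad\beta(t+n^{-1/2}+s)\le\frac{3\beta(t)}{s^2\log(1/\beta(t))}.$$

**Proof.** Let $A_i$ be the event that $G>t$ for almost every value of the $i$th coordinate, the others being fixed. It does not depend on that coordinate, has probability at most $\beta(t)$, and contains $\{G>t+n^{-1/2}\}$. The Loomis–Whitney inequality $\Pr(\bigcap A_i)^{n-1}\le\prod\Pr(A_i)$, valid for product measures (Finner, 1992), gives the first bound.

For the second, let $0\le\varphi\le b$ on a probability space. The variational formula for entropy and the inequality $\log x\le x-1$ give

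$$\operatorname{Ent}(\varphi^2)\le\mathbb E[\varphi^2\log(\varphi^2/b^2)-\varphi^2+b^2]\le3\mathbb E(b-\varphi)^2.$$

Thus $\operatorname{Ent}(\varphi^2)$ is at most three times the squared oscillation of $\varphi$.

Take $\varphi:=\min(1,(G-t-n^{-1/2})_+/s)$. Its oscillation in any one coordinate is at most $1/(s\sqrt n)$, and is zero at points where $G\le t$. Tensorization of entropy (Boucheron, Lugosi and Massart, 2013, Chapter 4) gives $\operatorname{Ent}(\varphi^2)\le3\beta(t)/s^2$. Since $\varphi$ vanishes outside $\{G>t\}$, Jensen's inequality gives $\operatorname{Ent}(\varphi^2)\ge\mathbb E\varphi^2\log(1/\beta(t))$. Finally, $\mathbb E\varphi^2\ge\beta(t+n^{-1/2}+s)$. □

### Proof of Theorem 5.2

For a finite set $\Theta\subset[-1,1]$, let $\mathcal D_\Theta$ be the maximal operator over centred segments with slopes in $\Theta$ and dyadic horizontal extent. Let $\mathcal V$ be the maximal operator over centred vertical segments of dyadic length. By Katz (1999) and transference,

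$$\|\mathcal D_\Theta\Psi\|_2\le C\log(2|\Theta|)\,\|\Psi\|_2.\tag{5.2}$$

Take $\Theta:=\lceil N\rceil^{-1}\mathbb Z\cap[-1,1]$. By symmetry it suffices to treat ellipses whose major axis has slope in $[-1,1]$. Such an ellipse lies in a centred parallelogram of comparable area, with one side vertical and the other of slope in $\Theta$. Its average is therefore at most $C\mathcal D_\Theta\mathcal V\Phi$. Now $\mathcal V\Phi$ has bounded differences and $\|\mathcal V\Phi\|_2\le C\|\Phi\|_2$. It is thus enough to prove the stated bound for $\mathbb E\mathcal D_\Theta\Phi$.

*Step 1: nested sets of slopes.* Decompose $\Phi=\sum_\xi\Phi_\xi$ into eigenfunctions of the translations on $\Sigma_n$. For $\xi_2\ne0$ put $u(\xi):=-\xi_1/\xi_2$. For $J\subset\mathbb R$, let $\Phi_J$ be the sum of the terms with $u(\xi)\in J$, and put $\sigma(J):=\|\Phi_J\|_2^2$. By the Efron–Stein inequality, $\sigma(\mathbb R)\le\operatorname{Var}\Phi\le1$.

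Fix an integer $l_*$ such that $\lfloor2^{\sqrt l/16}\rfloor\ge(16l)^2$ for all $l\ge l_*$. Starting from an integer $l_0\ge l_*$, define

$$l_{j+1}:=l_j^2\quad\text{if }l_j<n^2,\qquad l_{j+1}:=\lfloor2^{\sqrt{l_j}/16}\rfloor\quad\text{otherwise.}$$

Stop at the first $r\ge1$ with $2^{l_r}\ge|\Theta|$. Two steps of the second kind take $l$ to at least $2^l$, so there are at most $2\log^*N+C$ such steps.

Let $\Theta_j$ consist of $\pm1$ and those points $\inf\{u:\sigma[-1,u]\ge i2^{-l_j}\}$, $i\ge1$, which lie in $[-1,1]$. Add $\Theta$ to $\Theta_r$. These sets increase with $j$, and $|\Theta_j|\le2^{l_j+2}$. Each *gap* of $\Theta_j$, meaning a component $J$ of $[-1,1]\setminus\Theta_j$, has $\sigma(J)\le2^{-l_j}$.

*Step 2: telescoping.* This step follows the Fourier method of Nagel, Stein and Wainger (1978), in a form close to that of Karagulyan and Lacey (2004). Choose Schwartz functions $\psi\ge1_{[-1,1]}$ and $\chi$, with $\hat\psi$ supported in $[-1,1]$ and $\hat\chi=1$ on $[-1,1]$. For $\theta\in\Theta$ and $a\in2^{\mathbb Z}$ put $\rho_j:=\operatorname{dist}(\theta,\Theta_j)$ and

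$$T_j\Psi(y):=\iint\Psi\big(y+a(s,\theta s+\rho_jv)\big)\psi(s)\chi(v)\,ds\,dv.$$

Since $\rho_r=0$, we have $\mathcal D_\Theta\Phi\le\sup_{\theta,a}T_r\Phi$. If $\theta'$ is the nearest point of $\Theta_j$, then $\theta s+\rho_jv=\theta's+\rho_j(v\pm s)$. Changing variables gives

$$|T_j\Psi|\le C\mathcal D_{\Theta_j}(|\Psi|+\mathcal V\Psi).\tag{5.3}$$

The multiplier of $T_j$ is $\hat\psi(a(\xi_1+\theta\xi_2))\hat\chi(a\rho_j\xi_2)$. Where the first factor is nonzero, the second equals one if $\xi_2=0$ or $|u(\xi)-\theta|\ge\rho_j$. Hence, if $\theta$ lies in a gap $J$ of $\Theta_j$,

$$(T_{j+1}-T_j)\Phi=(T_{j+1}-T_j)\Phi_J\quad\text{a.e.}$$

If $\theta\in\Theta_j$, the difference vanishes. For a gap $J$ of $\Theta_j$ put

$$G_J:=c\sup_{\theta\in\Theta\cap J,\ a}|(T_{j+1}-T_j)\Phi|.$$

The operators $T_j$ integrate against measures of uniformly bounded total variation. For a small enough constant $c$, therefore, $G_J$ has bounded differences, and (5.2) and (5.3) give $\|G_J\|_2^2\le l_{j+1}^2\sigma(J)$. Moreover,

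$$\mathbb E\mathcal D_\Theta\Phi\le Cl_0\|\Phi\|_2+C\sum_{j<r}\mathbb E\max_{J\text{ gap of }\Theta_j}G_J.\tag{5.4}$$

*Step 3: one level.* Write $l=l_j$, $l'=l_{j+1}$ and $\beta_J(t):=\Pr(G_J>t)$. Chebyshev's inequality gives

$$\beta_J(1/l)\le l'^4\sigma(J)\le2^{-l/2}.$$

We find $t$ such that $\beta_J(t)\le l'^{-8}\beta_J(1/l)$ for every $J$.

If $l\ge n^2$, the first bound of Lemma 5.3 allows $t=1/l+n^{-1/2}$, because $2^{-l/(2n)}\le2^{-\sqrt l/2}\le l'^{-8}$.

If $l<n^2$, each application of the second bound with $s=5/\sqrt l$ at least halves the probability. After $\lceil16\log_2l\rceil$ applications we reach

$$t\le1/l+C(l^{-1/2}+n^{-1/2})\log l.$$

In both cases $\Pr(\max_JG_J>t)\le l'^{-4}$ and $\|\max_JG_J\|_2\le l'$. Hence $\mathbb E\max_JG_J\le t+1/l'$.

During the steps of the first kind, $\log l_j$ doubles each time and stays below $2\log n$. The sum in (5.4) is therefore at most

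$$Cl_0^{-1/3}+Cn^{-1/2}(\log n+\log^*N).$$

We may assume that $\|\Phi\|_2>0$, and the choice $l_0=l_*+\lceil\|\Phi\|_2^{-3/4}\rceil$ finishes the proof. □

### Proof of Theorem 5.1

**Sufficiency.** If $\mathscr G$ is bounded by $2$, then $\Phi_{\mathscr G}/4$ has bounded differences. Under the condition in (a), Theorem 5.2, (2.2) and (2.4) give (2.5) with $\omega(w)=C(w+w^{1/4})$. Lemma 2.2 applies.

For (b), let $\mathscr F$ be bounded by $1$. For large $L$ put

$$D:=\{x:\ |x|\le L,\ 1/L\le dP/dx\le L\}.$$

The uniform law $Q$ on $(L+1)\mathbb B$ dominates $P(\cdot\mid D)$. Let $\mathscr G:=\{f1_D:f\in\mathscr F\}\cup\{1_{D^c}\}$. Since $Q(\cdot\mid D)$ is at most a multiple of $P$, Lemma 2.1 and the Glivenko–Cantelli property give $R_n(\mathscr G,Q)=o(\sqrt n)$. By symmetrization, (2.1) for $P(\cdot\mid D)$, (2.2), (2.4) and Theorem 5.2,

$$V_n:=\sup_{\mu\in\mathscr M_n}|(P_n-P)(1_D\,\mu g)|_{\mathscr G}$$

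tends to zero in mean. Write $\mu f=1_D\mu(f1_D)+1_D\mu(f1_{D^c})+1_{D^c}\mu f$. Then

$$|(P_n-P)(\mu f)|\le2V_n+2(P*\mu)(D^c)+(P_n+P)(D^c).$$

Also $P*\mu\to P$ in total variation, uniformly over $\mathscr M_n$. Letting $L\to\infty$ shows that the supremum in (5.1) tends to zero in mean. One observation changes it by at most $2/n$, so McDiarmid's inequality gives a.s. convergence.

**Necessity.** We construct a small set which can be reached from many points in one common direction. The digit construction in the first step is adapted from E. Sawyer (1987). For plane sets accessible along many lines, see Davies (1952).

Fix an integer $T\ge4$ such that $K$ gives mass at most $1/2$ to $\{|z_1|<2/T\}$. Put

$$\Pi(\theta,\delta):=\{(s,\theta s+v):2\le|s|\le T,\ |v|\le\delta\}.$$

**Lemma 5.4.** *For large $n$ and $1\le\kappa\le n$ there are an open set $A$, a finite set $\Theta\subset[-1,1]$ and $\delta>0$ with the following properties.*

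*(a) $A$ has relative measure at most $2n^{-2}$ in every vertical segment of length at least $1$.*

*(b) For any $x_1,\dots,x_\kappa\in\mathbb R^2$, some $\theta\in\Theta$ satisfies $x_i+\Pi(\theta,\delta)\subset A$ for all $i$.*

*(c) $\log^*(1/\delta)\le2\kappa+\log^*n$.*

**Proof.** We first deal with one point. For an integer $m\ge6$ put $c_j:=2j/m-1$ and $w_j(s):=m^{-j}(1+c_js)$, $1\le j\le m$. Consider the lines

$$y=a_0+\sum_{j=1}^ma_jw_j(s),\qquad a_0\in\tfrac12\mathbb Z,\quad a_j\in\{0,\dots,m+2\}.$$

They have at most $(m+3)^m$ slopes, all in $[-2,2]$. For $|s|\le1/2$ we have $w_{j-1}/w_j\le m+2$, where $w_0:=1/2$. A greedy choice of digits shows that every point of this strip is at vertical distance less than $2m^{-m}$ from one of the lines.

Let $E_0$ be the set of points with $1<|s|<T+1$ at vertical distance less than $3m^{-m}$ from one of the lines. For each such $s$ there is a $j$ with $|1+c_js|\le2(T+1)/m$. Once $a_0,\dots,a_{j-1}$ are fixed, $y$ varies in an interval of length at most $Cm^{-j}$. The density of $E_0$ on that vertical line is thus at most $C(m+3)^{j-1}m^{-j}\le C/m$.

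Put $E:=E_0+\mathbb Z\times\{0\}$. This set is open, has vertical period $1/2$, and has density at most $C/m$ on every vertical line. For every $x$, one of the slopes $\vartheta$ satisfies $x+\Pi(\vartheta,m^{-m})\subset E$.

Now start from $\Theta_0:=\{0\}$ and $\delta_0:=1$. Given $\Theta_j$ and $\delta_j$, take $m:=\lceil Cn^3|\Theta_j|\rceil$ and $\eta:=\delta_j/(4T)$. Let $A_{j+1}$ be the union of the images of $E$ under the maps

$$(s,y)\mapsto(s,\theta s+\eta y),\qquad\theta\in\Theta_j.$$

It has vertical period $\eta/2$ and vertical density at most $n^{-3}$. Let $\Theta_{j+1}$ consist of all the numbers $\theta+\eta\vartheta$, and put $\delta_{j+1}:=\eta m^{-m}$. For every $x$ and every $\theta\in\Theta_j$ there is $\theta'\in\Theta_{j+1}$ with

$$\Pi(\theta',\delta_{j+1})\subset\Pi(\theta,\delta_j),\qquad x+\Pi(\theta',\delta_{j+1})\subset A_{j+1}.$$

Hence $A:=A_1\cup\dots\cup A_\kappa$, $\Theta:=\Theta_\kappa$ and $\delta:=\delta_\kappa$ satisfy (a) and (b). For large $n$, the numbers $b_j:=n+|\Theta_j|+1/\delta_j$ satisfy $b_{j+1}\le\exp(b_j^6)$. Thus $b_1\le2^{2^n}$ and $b_{j+1}\le2^{2^{b_j}}$, which gives (c). □

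For $t>0$ and $\theta\in\Theta$, the matrix $Hz:=t(Tz_1,\theta Tz_1+\delta z_2)$ has eccentricity at most $C/\delta$. By (b), given any $\kappa$ points, one of these matrices satisfies $K_H1_{tA}\ge1/2$ at all of them. By (a) and approximation of $dP/dx$ by step functions, $\limsup_{t\to0}P(tA)\le2n^{-2}$.

Suppose that the condition in part (a) or part (b) of the theorem fails. Put $\kappa_n:=\lfloor c_0\sqrt n\rfloor$ or $\kappa_n:=\lfloor c_0n\rfloor$, respectively, where $0<c_0\le1/4$ is so small that $\log^*N_n\ge3\kappa_n$ infinitely often. For large $n$ in this subsequence, the matrices above have eccentricity at most $N_n$.

Choose $n_l$ in the subsequence, with $n_1$ large and $n_{l+1}\ge2n_l$. At stage $l$ apply Lemma 5.4 with $n=n_l$ and $\kappa=\kappa_n$, and put $U_l:=tA$. Take $t$ so small that $P(U_l)\le3n^{-2}$ and that the largest norm $h$ of the matrices satisfies

$$h\le h_n,\qquad\sup_{|y|\le h}\|P*\delta_y-P\|_{TV}\le1/n,\qquad P\{x\in U_{<l}:x+h\mathbb B\not\subset U_{<l}\}\le n^{-2}.$$

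Here $U_{<l}:=\bigcup_{j<l}U_j$, and the last requirement can be met because this set is open. Let $U:=\bigcup U_l$, so that $P(U)\le1/2$.

At sample size $n=n_l$, with probability tending to one, every observation in $U$ has its $h$-neighbourhood in $U$, and at least $\kappa_n$ observations lie outside $U$. Select the matrix serving $\kappa_n$ of the latter. Then

$$\tilde P_n(U)\ge P_n(U)+\frac{\kappa_n}{2n},\qquad|B_n(1_U)|\le\frac1n.$$

In the first case $\{1_U\}$ is not stable. In the second it violates (5.1). □
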